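\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Bounds for GMRES with Approximate Generalized Inverses:\\
Inconsistency, Restarts, and Rounding Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao and Chen proved that full GMRES, right-preconditioned by an $\epsilon$-accurate approximate generalized inverse, solves every consistent singular system in exact arithmetic. We keep their hypothesis on the preconditioner, let $C$ bound the condition number of the basis that appears in it, and determine how GMRES behaves in the worst case. For consistent systems we find the exact worst-case residual at each step below the rank of the matrix. For arbitrary right-hand sides, GMRES does not break down before its residual is within an explicit factor $\Lambda$ of the least-squares residual, and $\Lambda$ is best possible. If the rank exceeds $m$, restarted GMRES($m$) converges for all such preconditioners and all consistent systems if and only if $q=\frac12(C+C^{-1})\epsilon^m<1$. Its worst-case asymptotic factor per cycle, with a fixed preconditioner, then lies between $q/18$ and $q$ for all $m\ge2$, and it equals $q$ when $C\ge16$ and $m\ge40(1+\epsilon)/(1-\epsilon)$. Finally, in a backward-error model with a sufficiently small error level $\nu$, one of the first $\lceil\log\nu/\log\epsilon\rceil$ iterates of full GMRES has a residual of at most $2\Lambda$ times the least-squares residual plus a term of relative order $C^2\nu$, for fixed $\epsilon$. The order $C^2\nu$ cannot be improved in this model.
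\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{n\times n}$ be a nonzero matrix that may be singular and whose range $\Ran(A)$ may differ from $\Ran(A^T)$. This paper concerns the solution of
\begin{equation}\label{eq:ls}
Ax\approx b,\qquad \eta=\min_x\|b-Ax\|,
\end{equation}
by GMRES with a right preconditioner $G$. All norms are 2-norms. The system is \emph{consistent} if $\eta=0$.

Jiao and Chen \cite{JC} showed that generalized inverses of $A$ make GMRES terminate in one step on consistent systems. They called $G$ an $\epsilon$-accurate \emph{approximate generalized inverse} (\emph{AGI}) if, in a suitable basis $X$, the matrix $AG$ is within $\epsilon<1$ of the projector $\diag(I,0)$. Their main convergence result \cite[Theorem 3.9]{JC} states that GMRES with such a $G$ solves every consistent system in exact arithmetic. This theorem gives no rate. It also ceases to apply if $b$ leaves $\Ran(A)$, if GMRES is restarted, or if rounding errors occur, and all three happen in the computations for which AGIs were designed.

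In this work, we remove each of these restrictions without changing the hypothesis on $G$. Suppose that $\kappa(X)\le C$, and define
\begin{equation}\label{eq:const}
K=\frac{C+C^{-1}}2,\qquad
\gamma=C\sqrt{\frac{1+\epsilon}{1-\epsilon}},\qquad
\Lambda=\frac{\gamma+\gamma^{-1}}2,\qquad
\sigma=\frac{1-\epsilon}{C}.
\end{equation}
Our results are as follows. The first three assume exact arithmetic.
\begin{enumerate}
\item \emph{Arbitrary right-hand sides.} GMRES does not break down while $\|r_k\|>\Lambda\eta$, and $\|r_k\|\le C\epsilon^k\|r_0\|+\Lambda\eta$. For no singular $A$ can $\Lambda$ be replaced by a smaller number.
\item \emph{Consistent systems.} For $1\le k<\operatorname{rank}A$, the largest possible value of $\|r_k\|/\|r_0\|$ is exactly $\Phi(\epsilon^k)$, where
\begin{equation}\label{eq:Phi}
\Phi(\delta)=\frac{\delta}{K-\sqrt{(K^2-1)(1-\delta^2)}}\quad\text{if }K\delta<1,
\qquad \Phi(\delta)=1\quad\text{otherwise.}
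\end{equation}
\item \emph{Restarts.} Let $m<\operatorname{rank}A$ and $q=K\epsilon^m$. If $q\ge1$, GMRES($m$) can stagnate completely. If $q<1$, it converges on consistent systems with asymptotic factor at most $q$ per cycle, and on any system its limiting residual is at most $\Lambda\eta/(1-q)$. For $m\ge2$, the factor $q$ is attained by two alternating preconditioners, and it is attained within a factor of $18$ by a fixed one. A fixed preconditioner attains it exactly when $C\ge16$ and $m\ge40(1+\epsilon)/(1-\epsilon)$.
\item \emph{Rounding errors.} Suppose that the computation has backward errors of a sufficiently small size $\nu$, in the sense of section~\ref{sec:round}. Then full GMRES with $x_0=0$ reaches a residual of at most $2\Lambda\eta+26\Lambda\nu\|b\|/\sigma$ within $\lceil\log\nu/\log\epsilon\rceil$ steps. For fixed $\epsilon$ the second term is of order $C^2\nu\|b\|$, and this order is sharp in the model.
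\end{enumerate}
The upper bounds do not involve the dimension of the null space. In exact arithmetic they involve neither $n$ nor $\kappa(A)$. With $\eta=0$, the first result contains the theorem of Jiao and Chen.

The paper proceeds as follows. Section~\ref{sec:related} fixes the notation and reviews earlier work. Section~\ref{sec:full} analyzes full GMRES, section~\ref{sec:restart} treats restarts, and section~\ref{sec:round} treats rounding errors. Section~\ref{sec:concl} gives conclusions and the remaining gaps. Two technical proofs appear in the appendices.

\section{GMRES on singular systems and related work}\label{sec:related}

\subsection{Notation and approximate generalized inverses}

Throughout, $0<\epsilon<1$, $C\ge1$, $n_1=\operatorname{rank}A$, and $B=AG$. We write $d(v)$ for the distance from $v$ to $\Ran(A)$.

\begin{definition}\label{def:agi}
$G$ is an \emph{$(\epsilon,C)$-AGI} of $A$ if there is a nonsingular $X$, whose first $n_1$ columns span $\Ran(A)$, such that
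\[
\kappa(X)\le C\qquad\text{and}\qquad \big\|X^{-1}AGX-\diag(I_{n_1},0)\big\|\le\epsilon .
\]
\end{definition}

This is \cite[Definition 3.8]{JC} with $\epsilon$ and $C$ read as upper bounds. There, $X$ is required to transform $AA^g$ into $\diag(I_{n_1},0)$ for some generalized inverse $A^g$, which is equivalent to our condition on its columns.

Let $r_0=b-Ax_0$, and let
\[
\Kry_k=\Kry_k(B,r_0)=\spn\{r_0,Br_0,\dots,B^{k-1}r_0\},\qquad \Kry_0=\{0\}.
\]
The $k$th GMRES residual $r_k$ is the component of $r_0$ orthogonal to the \emph{search space} $B\Kry_k$. It is defined for every $k$, and $d(r_k)=\eta$. We will use the orthogonal decomposition
\begin{equation}\label{eq:split}
\Kry_k=\spn\{r_{k-1}\}\oplus B\Kry_{k-1}.
\end{equation}
As in \cite{BW}, GMRES \emph{breaks down} at step $k$ if $\dim B\Kry_k<k$. If $\dim\Kry_k=k$, then the smallest singular value of the $(k+1)\times k$ Arnoldi matrix $H_k$ is the minimum of $\|Bv\|$ over unit vectors $v\in\Kry_k$. The residual of GMRES($m$) after $\ell$ cycles is denoted by $r^{(\ell)}$.

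\subsection{Review of related analyses}

\paragraph{Singular systems.}
Brown and Walker \cite{BW} proved that GMRES finds a least-squares solution for every $b$ if and only if the matrix is range symmetric, and that index one suffices for consistent systems. Morikuni \cite{Mor} obtained index-one preconditioned matrices from semiconvergent splittings. Morikuni and Rozlo\v{z}n\'{\i}k \cite{MR} studied the conditioning of $H_k$. Their lower bounds on its smallest singular value concern consistent systems, and they showed that $H_k$ becomes ill-conditioned as GMRES converges on an inconsistent range-symmetric system. Theorem~\ref{thm:full} supplies a lower bound for inconsistent, range-asymmetric systems up to a sharp residual level.

\paragraph{Changes of inner product.}
A bound in another inner product carries over to the Euclidean one at the price of a condition number; see Embree \cite[Theorem 1]{Emb}, and also \cite{MS}. For consistent systems, this standard argument gives $\|r_k\|\le C\epsilon^k\|r_0\|$ and hence the sufficient restart condition $C\epsilon^m<1$. Since $K>C/2$, our condition gains less than a factor of two over it. What is new here is that the constants are exact, and that a single fixed preconditioner can make the loss of order $C$ recur in every cycle. G\"uttel and Nyman \cite{GN} obtained a sharp bound for flexible GMRES on nonsingular systems. They measure the accuracy of the preconditioner in the Euclidean norm, which corresponds to $C=1$, and they allow it to change at every step.

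\paragraph{Restarts and rounding errors.}
Vecharynski and Langou \cite{VL} showed that the initial cycles of GMRES($m$) can follow any admissible curve, but their construction is not subject to a norm constraint such as ours. Residuals that alternate between two directions were observed in \cite{BJM}, and our extremal examples are of this kind. The classical rounding-error analyses of GMRES \cite{DGRS,PRS} assume a nonsingular matrix. For singular range-symmetric systems, the ill-conditioned small problem has been stabilized by a truncated pseudoinverse \cite{SHL}. We know of no earlier a priori bound on the attainable residual of unmodified GMRES for singular, range-asymmetric, possibly inconsistent systems.

\section{Convergence of full GMRES for arbitrary right-hand sides}\label{sec:full}

\subsection{Preliminary: angles under a change of basis}

We need two classical facts, the generalized Wielandt inequality \cite{BH} and the Kantorovich inequality \cite[Section 7.4]{HJ}. The angle $\angle(u,S)$ between a vector and a subspace lies in $[0,\pi/2]$.

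\begin{lemma}\label{lem:angle}
Let $\kappa(Y)\le C$. For every nonzero vector $u$ and nonzero subspace $S$,
\begin{equation}\label{eq:wiel}
\tan\tfrac12\angle(Yu,YS)\le C\tan\tfrac12\angle(u,S).
\end{equation}
For all $u$ and $v$,
\begin{equation}\label{eq:kant}
\|Y^{-1}u\|\,\|Y^Tv\|\le C\|u\|\,\|v\|,\qquad \|Y^{-1}v\|\,\|Y^Tv\|\le K\|v\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|u\|=1$, and let $v\in S$ be a unit vector at the angle $\phi=\angle(u,S)$ from $u$. Let $\theta\in[0,\pi]$ be the angle between the vectors $Yu$ and $Yv$, and let $t=2\|Yu\|\|Yv\|/(\|Yu\|^2+\|Yv\|^2)\in(0,1]$. Then
\[
\frac{1-t\cos\theta}{1+t\cos\theta}=\frac{\|Y(u-v)\|^2}{\|Y(u+v)\|^2}\le C^2\tan^2\frac\phi2 .
\]
The left side is at least $\tan^2(\theta/2)$ if $\theta\le\pi/2$, and at least $1$ otherwise. This gives \eqref{eq:wiel}. The first inequality in \eqref{eq:kant} is immediate, and the second is the Kantorovich inequality for $YY^T$.
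\end{proof}

The equality case will also be useful. Let $u$ and $v$ be distinct unit vectors at an angle $\phi<\pi$. Suppose that $Y$ multiplies $u-v$ by $c>0$ and fixes its orthogonal complement. Then the angle $\theta$ between $Yu$ and $Yv$ satisfies
\begin{equation}\label{eq:stretch}
\tan(\theta/2)=c\tan(\phi/2).
\end{equation}

\subsection{Breakdown and residual bounds}

\begin{theorem}\label{thm:full}
Let $G$ be an $(\epsilon,C)$-AGI of $A$, and let $b,x_0\in\R^n$ be arbitrary. In exact arithmetic, the following statements hold.
\begin{enumerate}
\item[(i)] If $\|r_{k-1}\|>\Lambda\eta$, then GMRES does not break down at or before step $k$, and
\[
\sigma_{\min}(H_k)\ge\sigma\big(1-\Lambda\eta/\|r_{k-1}\|\big).
\]
In particular, $\|r_k\|\le\Lambda\eta$ for some $k\le n_1$.
\item[(ii)] $\|r_k\|\le C\epsilon^k\|r_0\|+\Lambda\eta$ for all $k$.
\item[(iii)] If $\eta=0$, then $\|r_k\|\le\Phi(\epsilon^k)\|r_0\|$ for all $k\ge1$.
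\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first splits the residual of iterative refinement into a decaying part and a part that makes a definite angle with $\Ran(A)$.

\begin{lemma}\label{lem:split}
For every $v\in\R^n$ and $k\ge0$, we can write $(I-B)^kv=p+h$ with
\[
p\in\Ran(A),\qquad \|X^{-1}p\|\le\epsilon^k\|X^{-1}v\|,\qquad \|h\|\le\Lambda\,d(v).
\]
Consequently,
\begin{equation}\label{eq:power}
\|(I-B)^kv\|\le C\epsilon^k\|v\|+\Lambda\,d(v).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Ran(B)\subseteq\Ran(A)$, the last $n-n_1$ rows of $X^{-1}BX$ vanish. Hence $X^{-1}(I-B)^jv=(a_j,g)$, where $g\in\R^{n-n_1}$ does not depend on $j$. Moreover, $a_{j+1}=E(a_j,g)$ for a matrix $E\in\R^{n_1\times n}$ with $\|E\|\le\epsilon$. Iterating $\|a_{j+1}\|^2\le\epsilon^2(\|a_j\|^2+\|g\|^2)$ gives
\[
\|a_k\|\le\epsilon^k\|X^{-1}v\|+\frac{\epsilon}{\sqrt{1-\epsilon^2}}\|g\| .
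\]
Write $a_k=a'+a''$, where $\|a'\|$ and $\|a''\|$ are bounded by the first and second terms on the right, respectively. Set $p=X(a',0)$ and $h=X(a'',g)$.

If $g=0$, then $h=0$. Otherwise $\phi=\angle(X^{-1}h,X^{-1}\Ran(A))$ satisfies $\cos\phi\le\epsilon$, so $\tan(\phi/2)\ge\sqrt{(1-\epsilon)/(1+\epsilon)}$. By \eqref{eq:wiel} with $Y=X^{-1}$, the angle $\theta=\angle(h,\Ran(A))$ satisfies $\tan(\theta/2)\ge1/\gamma$. Thus $\sin\theta\ge1/\Lambda$. Finally, $v-h\in\Ran(A)$, so $\|h\|\sin\theta=d(h)=d(v)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Every $v\in\R^n$ can be written as $v=u+h$ with $u\in\Ran(A)$, $Bh=0$, and $\|h\|\le\Lambda\,d(v)$. Furthermore,
\begin{equation}\label{eq:lower}
\|Bv\|\ge\sigma\big(\|v\|-\Lambda\,d(v)\big).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in\Ran(A)$, Lemma~\ref{lem:split} with $k=1$ gives $\|X^{-1}Bu\|\ge(1-\epsilon)\|X^{-1}u\|$, and so $\|Bu\|\ge\sigma\|u\|$. Hence $B$ maps $\Ran(A)$ onto itself. Choose $u\in\Ran(A)$ with $Bu=Bv$, and put $h=v-u$. Then $(I-B)^kh=h$, and letting $k\to\infty$ in \eqref{eq:power} gives $\|h\|\le\Lambda d(h)=\Lambda d(v)$. Therefore $\|Bv\|=\|Bu\|\ge\sigma(\|v\|-\|h\|)$, which gives \eqref{eq:lower}.
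\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
(i) Since $B\Kry_{k-1}\subseteq\Ran(A)$, \eqref{eq:split} shows that every unit vector $v\in\Kry_k$ has $d(v)\le\eta/\|r_{k-1}\|$. By \eqref{eq:lower},
\[
\|Bv\|\ge\sigma(1-\Lambda\eta/\|r_{k-1}\|)>0 .
\]
So $B$ is injective on $\Kry_k$. Induction with \eqref{eq:split} gives $\dim B\Kry_j=\dim\Kry_j=j$ for $j\le k$. This is impossible for $k=n_1+1$, which proves the last assertion.

(ii) The vector $r_0-(I-B)^kr_0$ lies in $S=B\Kry_k$, so \eqref{eq:power} applies.

(iii) Assume $r_0\neq0$ and $K\epsilon^k<1$, since otherwise there is nothing to prove. Let $\sin\phi=\epsilon^k$ with $\phi\in(0,\pi/2)$, and let $t=\tan(\phi/2)$. The condition $K\epsilon^k<1$ is equivalent to $Ct<1$. By Lemma~\ref{lem:split} with $h=0$, we have $\angle(X^{-1}r_0,X^{-1}S)\le\phi$. Hence \eqref{eq:wiel} gives
\[
\frac{\|r_k\|}{\|r_0\|}=\sin\angle(r_0,S)\le\frac{2Ct}{1+C^2t^2}
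=\frac{\sin\phi}{K-\sqrt{K^2-1}\cos\phi}=\Phi(\epsilon^k).\qedhere
\]
\end{proof}

\subsection{A model problem and sharpness of the bounds}\label{sec:model}

Fix $m\ge1$, and let $\delta=\epsilon^m$ and $s=\sqrt{1-\epsilon^2}$. On $\R^{m+1}$, with basis $e=e_0,e_1,\dots,e_m$, define an orthogonal matrix $U$ by
\begin{equation}\label{eq:U}
Ue_0=\epsilon e_0+se_1,\qquad Ue_j=e_{j+1}\quad(1\le j<m),\qquad Ue_m=se_0-\epsilon e_1 .
\end{equation}
This is the Hessenberg matrix of a Szeg\H{o} quadrature rule for the Poisson kernel; cf.\ \cite{Gragg}. For $0\le j\le m$,
\begin{equation}\label{eq:Uj}
U^je=\epsilon^je_0+s\sum_{i=1}^j\epsilon^{j-i}e_i .
\end{equation}
Thus $e$ is a cyclic vector of $U$, and $e^TU^je=\epsilon^j$ for these $j$. Let $B_0=I-\epsilon U$ and $w=U^me$. For $0\le j<m$ we have $w^TB_0U^je=\epsilon^{m-j}-\epsilon\cdot\epsilon^{m-j-1}=0$. Counting dimensions gives
\begin{equation}\label{eq:search}
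B_0\Kry_m(B_0,e)=w^\perp,\qquad w^Te=\delta,\qquad \|w\|=1 .
\end{equation}

The model can be embedded in any $A$ with $n_1\ge m+1$. Let $M$ be positive definite of order $m+1$ with $\kappa(M)\le C^2$, and let $Y=M^{1/2}$. Choose an orthogonal matrix $[Q,Q_1,Q_2]$ such that $Q$ has $m+1$ columns and $[Q,Q_1]$ spans $\Ran(A)$. Set
\begin{equation}\label{eq:embed}
G=A^+\big(QYB_0Y^{-1}Q^T+Q_1Q_1^T\big),\qquad X=\big[QY,\ \|Y\|Q_1,\ \|Y\|Q_2\big].
\end{equation}
Then $X^{-1}AGX=\diag(B_0,I,0)$, so $G$ is an $(\epsilon,C)$-AGI. GMRES with $b=QYu$ and $x_0=0$ is equivalent to GMRES for $B_0$ and $u$ in the inner product defined by $M$.

\begin{proposition}\label{prop:sharp}
Let $x_0=0$.
\begin{enumerate}
\item[(a)] For every $k\ge1$ and every $A$ with $n_1>k$, there are an $(\epsilon,C)$-AGI and a nonzero $b\in\Ran(A)$ such that $\|r_k\|=\Phi(\epsilon^k)\|r_0\|$.
\item[(b)] For every singular $A\ne0$, there are an $(\epsilon,C)$-AGI and a vector $b$ with $\eta>0$ such that GMRES breaks down at the first step and $\|r_k\|=\Lambda\eta$ for all $k$.
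\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use the model with $m=k$ and $\sin\phi=\delta$. The unit vector $v=(e-\delta w)/\cos\phi$ lies in $w^\perp$ and makes the angle $\phi$ with $e$. Let $Y$ multiply $e-v$ by $c=\min\{C,\cot(\phi/2)\}\ge1$ and fix its orthogonal complement. Then $Yw^\perp$ is the sum of $\spn\{Yv\}$ and $\spn\{e,w\}^\perp$, and the latter space is orthogonal to both $Ye$ and $Yv$. By \eqref{eq:stretch}, $\theta=\angle(Ye,Yw^\perp)$ satisfies $\tan(\theta/2)=\min\{C\tan(\phi/2),1\}$. Thus $\sin\theta=\Phi(\delta)$, and \eqref{eq:embed} completes the construction.

(b) In $\R^2$, let $u=(1,0)^T$, $v=(\epsilon,s)^T$, and $\hat B=uu^T-\epsilon uv^T$. Then $\|\hat B-\diag(1,0)\|=\epsilon$ and $\hat Bv=0$. Let $Y$ multiply $u-v$ by $1/C$ and fix $u+v$. By \eqref{eq:stretch}, the angle $\theta$ between $Yu$ and $Yv$ has $\tan(\theta/2)=1/\gamma$, so $\sin\theta=1/\Lambda$.

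Choose an isometry $Q:\R^2\to\R^n$ that maps $Yu$ into $\Ran(A)$ and $(Yu)^\perp$ into $\Ran(A)^\perp$. Let $Q_1$ and $Q_2$ be orthonormal bases of the remaining parts of these two spaces. Then $G=A^+(QY\hat BY^{-1}Q^T+Q_1Q_1^T)$ is an $(\epsilon,C)$-AGI with $X=[QYu,Q_1,QY(0,1)^T,Q_2]$. The vector $b=QYv$ satisfies $AGb=0$ and $\|b\|=\Lambda\eta$.
\end{proof}

Part (b) shows that $G$ alone need not produce a least-squares solution. If products with $A^T$ and $G^T$ are available, the lemmas above quantify a known remedy, namely a right preconditioner that makes the preconditioned matrix symmetric \cite{HYI,SH}.

\begin{corollary}\label{cor:ls}
Let $G$ be an $(\epsilon,C)$-AGI, and choose $j$ with $C\epsilon^j\le1/3$. Let $G_j=G\sum_{i<j}(I-B)^i$, and let $r_*$ be the least-squares residual. For all $b$ and $x_0$, GMRES with the fixed preconditioner $G_j(AG_j)^T$ satisfies
\[
\|r_k-r_*\|\le2\Big(\frac{4\Lambda-1}{4\Lambda+1}\Big)^k\|r_0-r_*\| .
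\]
\end{corollary}

\begin{proof}
Let $B_j=AG_j=I-(I-B)^j$, and write $v=u+h$ as in Lemma~\ref{lem:lower}. Then $B_jv=B_ju$, and $\|B_ju-u\|\le\|u\|/3$ by \eqref{eq:power}. Hence $B_j$ has range $\Ran(A)$ and the same null space as $B$. If $v$ is orthogonal to this null space, then $\|v\|\le\|u\|\le2\Lambda\|v\|$. So the nonzero singular values of $B_j$ lie in $[2/3,8\Lambda/3]$. The preconditioned matrix $B_jB_j^T$ annihilates $r_*$ and is positive definite on $\Ran(A)$, with condition number at most $(4\Lambda)^2$. The Chebyshev bound \cite[Section 6.11]{Saad} gives the result.
\end{proof}

\section{Convergence of restarted GMRES}\label{sec:restart}

In this section, $\delta=\epsilon^m$ and $q=K\delta$. The preconditioner may be changed at a restart, provided that every choice satisfies Definition~\ref{def:agi} with the same $X$.

\subsection{The restart threshold}

\begin{theorem}\label{thm:restart}
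For all $b$, $x_0$, and $\ell\ge1$, GMRES($m$) with $(\epsilon,C)$-AGIs satisfies
\begin{equation}\label{eq:restart}
\|r^{(\ell)}\|\le C\delta\,q^{\ell-1}\|r^{(0)}\|+\Lambda\eta\Big(1+C\delta\sum_{i=0}^{\ell-2}q^i\Big)
\end{equation}
in exact arithmetic. If $q<1$, then $\lim_\ell\|r^{(\ell)}\|\le\Lambda\eta/(1-q)$. If $q\ge1$ and $n_1>m$, then there are a fixed $(\epsilon,C)$-AGI and a consistent system for which $r^{(\ell)}=r^{(0)}\ne0$ for all $\ell$.
\end{theorem}

\begin{proof}
We may assume that the residuals under consideration are nonzero. Put
\[
\rho_j=\|r^{(j)}\|,\qquad \alpha_j=\|X^{-1}r^{(j)}\|/\rho_j,\qquad \beta_j=\|X^Tr^{(j)}\|/\rho_j .
\]
In the cycle that starts from $r^{(j)}$, the vector $r^{(j+1)}-(I-B)^mr^{(j)}$ belongs to the search space, and $r^{(j+1)}$ is orthogonal to that space. Writing $(I-B)^mr^{(j)}=p+h$ as in Lemma~\ref{lem:split}, we obtain
\[
\rho_{j+1}^2=(r^{(j+1)})^T(p+h)\le\delta\,\|X^Tr^{(j+1)}\|\,\|X^{-1}r^{(j)}\|+\Lambda\eta\,\rho_{j+1}.
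\]
Hence,
\begin{equation}\label{eq:rec}
\rho_{j+1}\le\delta\,\alpha_j\beta_{j+1}\rho_j+\Lambda\eta .
\end{equation}
A single product $\alpha_j\beta_{j+1}$ can be as large as $C$. Over several cycles, however, we can regroup the factors so that each intermediate residual contributes $\alpha_j\beta_j$. By \eqref{eq:kant}, for $i<\ell$,
\begin{equation}\label{eq:tele}
\prod_{j=i}^{\ell-1}\delta\,\alpha_j\beta_{j+1}
=\delta^{\ell-i}\alpha_i\beta_\ell\prod_{j=i+1}^{\ell-1}\alpha_j\beta_j\le C\delta\,q^{\ell-i-1}.
\end{equation}
Unrolling \eqref{eq:rec} now gives \eqref{eq:restart}.

The sequence $\rho_j$ is nonincreasing. Suppose that its limit $\rho_\infty$ exceeds $\Lambda\eta$, and let $\theta=1-\Lambda\eta/\rho_\infty$. Then \eqref{eq:rec} gives $\theta\rho_{j+1}\le\delta\alpha_j\beta_{j+1}\rho_j$. By \eqref{eq:tele}, $\theta^\ell\rho_\infty\le C\delta q^{\ell-1}\rho_0$ for all $\ell$. This forces $\theta\le q$, which is the asserted bound on $\rho_\infty$ when $q<1$.

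If $q\ge1$, then $\Phi(\delta)=1$. Proposition~\ref{prop:sharp}(a) provides a first cycle that leaves the residual unchanged, and every later cycle repeats it.
\end{proof}

For example, with $C=10^4$ and $n_1>30$, convergence of GMRES(30) on consistent systems is guaranteed precisely for $\epsilon<K^{-1/30}\approx0.75$.

\subsection{Attainability of the convergence factor}

Over $k$ steps, full GMRES loses a factor of order $C$ only once. The next theorem shows that restarted GMRES can lose it in every cycle, indefinitely.

\begin{theorem}\label{thm:attain}
Let $m\ge2$, $q<1$, and $n_1>m$. In each of the following cases, the $(\epsilon,C)$-AGIs and a nonzero $b\in\Ran(A)$ can be chosen so that GMRES($m$) with $x_0=0$ has $\|r^{(\ell)}\|=\rho^\ell\|b\|$ for all $\ell$:
\begin{enumerate}
\item[(i)] two preconditioners with the same $X$ are used in alternate cycles, and $\rho=q$;
\item[(ii)] the preconditioner is fixed, and $\rho\ge q/18$;
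\item[(iii)] the preconditioner is fixed, $C\ge16$, $m\ge40(1+\epsilon)/(1-\epsilon)$, and $\rho=q$.
\end{enumerate}
\end{theorem}

We construct orbits of period two in the model problem. The idea is to prescribe the two residual directions first and to choose the inner product afterwards. The following lemma, proved in Appendix~\ref{app:metric}, gives a condition under which this can be done.

\begin{lemma}\label{lem:metric}
Let $Z$ and $\tilde Z$ be real matrices of the same size such that $Z^T\tilde Z$ is symmetric and
\begin{equation}\label{eq:lmi}
Z^TZ+\tilde Z^T\tilde Z\preceq2K\,Z^T\tilde Z .
\end{equation}
Then there is a symmetric $M$ with spectrum in $[1/C,C]$ and $MZ=\tilde Z$.
\end{lemma}

\begin{lemma}\label{lem:orbit}
Let $Z=[u_0,u_1]$ and $\tilde Z=[y_0,y_1]$ have $m+1$ rows and satisfy
\begin{equation}\label{eq:gram}
Z^T\tilde Z=\begin{bmatrix}t&\delta\\ \delta&t\end{bmatrix},\qquad t>0 .
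\end{equation}
Suppose that the search space of a cycle started at $u_0$ is $y_1^\perp$, and that of a cycle started at $u_1$ is $y_0^\perp$. If $M$ is positive definite and $MZ=\tilde Z$, then GMRES($m$) in the $M$-inner product, started at $u_0$, multiplies the residual norm by exactly $\delta/t$ in every cycle.
\end{lemma}

\begin{proof}
The $M$-orthogonal complement of $y_1^\perp$ is spanned by $u_1$, and $u_0-(\delta/t)u_1\in y_1^\perp$. So one cycle maps $u_0$ to $(\delta/t)u_1$. Likewise, one cycle maps $u_1$ to $(\delta/t)u_0$. Both $u_0$ and $u_1$ have $M$-norm $\sqrt t$.
\end{proof}

For a fixed preconditioner, we use the spectral measure $\mu$ of $U$ with respect to $e$, defined by $\int g\,d\mu=e^Tg(U)e$. Let $c(z)=\re z^m$.

\begin{lemma}\label{lem:measure}
The eigenvalues of $U$ are simple and include $1$. Each eigenvalue $z$ has weight
\begin{equation}\label{eq:weights}
\mu_z=\frac{s^2}{s^2+m|z-\epsilon|^2}\le\omega:=\mu_1=\frac{1+\epsilon}{1+\epsilon+m(1-\epsilon)} .
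\end{equation}
Furthermore, $\int c\,d\mu=\delta$ and $\int c^2d\mu\ge1/2$.
\end{lemma}

\begin{proof}
The eigenvalues are simple because $U$ is orthogonal and $e$ is cyclic. The vector $(s,1-\epsilon,\dots,1-\epsilon)^T$ is fixed by $U$. If $Uv=zv$, then $sv_m=(z-\epsilon)v_0$ and $v_j=zv_{j+1}$ for $1\le j<m$. This gives \eqref{eq:weights}, since $\mu_z=|v_0|^2/\|v\|^2$.

The first moment follows from \eqref{eq:Uj}. For the second, we have $2\int c^2d\mu=1+e^TU^{2m}e$. The last term is the inner product of $U^me$ with
\[
(U^T)^me=\delta e_0+s\sum_{i=1}^m\epsilon^{i-1}e_i,
\]
and both vectors have nonnegative entries.
\end{proof}

Let $f$ be a nonvanishing function on the spectrum of $U$ with $f(\bar z)=\overline{f(z)}$, and let $h=|f|^{1/2}$. Define the real vectors
\begin{equation}\label{eq:vectors}
u_0=(1/h)(U)\,e,\quad u_1=(f/h)(U)\,e,\quad y_0=(h/\bar f)(U)\,w,\quad y_1=h(U)\,w .
\end{equation}
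If $g(U)$ is real and invertible, then by \eqref{eq:search} the search space of $B_0$ from $g(U)e$ is $(g(U)^{-T}w)^\perp$. Hence the vectors \eqref{eq:vectors} have the search spaces required by Lemma~\ref{lem:orbit}, \emph{with the same matrix} $B_0$. Moreover,
\begin{equation}\label{eq:products}
u_0^Ty_1=u_1^Ty_0=\delta,\qquad u_1^Ty_1=\int\bar f z^m\,d\mu,\qquad u_0^Ty_0=\int\frac{z^m}{\bar f}\,d\mu .
\end{equation}
It remains to choose $f$ so that the last two numbers agree and \eqref{eq:lmi} holds.

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
By \eqref{eq:embed}, it suffices to work in the model problem.

(i) Choose unit vectors $g_0,g_1\in\R^m$ with $g_0^Tg_1=2q-1$. Set
\[
M=\diag(C,C^{-1}I_m),\qquad u_i=\frac{(1,Cg_i)}{\sqrt{1+C^2}},\qquad y_i=Mu_i=\frac{(C,g_i)}{\sqrt{1+C^2}} .
\]
These are unit vectors, and \eqref{eq:gram} holds with $t=1/K$. Since $u_i^Ty_{1-i}=\delta=e^Tw$, there is an orthogonal $O_i$ with $O_ie=u_i$ and $O_iw=y_{1-i}$. Use $O_iB_0O_i^T$ in place of $B_0$ in the cycles that start from a multiple of $u_i$. Both resulting preconditioners have the basis $X$ in \eqref{eq:embed}, and Lemma~\ref{lem:orbit} gives $\rho=K\delta$.

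(ii) This case is proved in Appendix~\ref{app:short}.

(iii) We look for $f$ with $|f|=1$ and
\begin{equation}\label{eq:three}
\int\re f\,d\mu=q,\qquad \int c\,\re f\,d\mu=\frac1K,\qquad \int\im f\,\im z^m\,d\mu=0 .
\end{equation}
For such an $f$, \eqref{eq:products} gives \eqref{eq:gram} with $t=1/K$, and
\[
Z^TZ=\tilde Z^T\tilde Z=\begin{bmatrix}1&q\\q&1\end{bmatrix}=K\,Z^T\tilde Z .
\]
Lemmas~\ref{lem:metric} and~\ref{lem:orbit} then give $\rho=q$.

Let $z_1,\dots,z_N$ be the eigenvalues of $U$ in the open upper half-plane. Let $P$ be the convex set of all functions $x$ from the spectrum to $[-1,1]$ such that $x(\bar z)=x(z)$, $x=1$ at the real eigenvalues, and
\[
\int x\,d\mu=q,\qquad \int xc\,d\mu=1/K .
\]
We claim that for each $j$ there is an $x^{(j)}\in P$ with $x^{(j)}(z_j)=1$.

The assumptions give $1/K\le1/8$, $\omega\le1/41$, and $\delta\le\exp(-40)$, so $4\omega+\delta\le0.1$. Let $\mu'$ be $\mu$ with the points $\pm1$, $z_j$, and $\bar z_j$ removed, and let $a_i=\int c^i\,d\mu'$. By Lemma~\ref{lem:measure},
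\[
0.9\le a_0\le1,\qquad |a_1|\le0.1,\qquad a_2\ge0.4 .
\]
Therefore $\theta=(a_1+a_0/K)/(a_2+a_1/K)$ satisfies $|\theta|\le0.225/0.3875<0.6$. Define $y=(1-\theta c)/1.6$ on the support of $\mu'$, and $y=0$ elsewhere. Then $0\le y\le1$, and
\[
\int y\,(c+1/K)\,d\mu=0,\qquad \int y\,d\mu\ge\frac{0.9-0.06}{1.6}>\frac12 .
\]
Scale $y$ down so that $\int y\,d\mu=(1-q)/2$, and set $x^{(j)}=1-2y$. Then $\int x^{(j)}d\mu=q$ and $\int x^{(j)}c\,d\mu=\delta+(1-q)/K=1/K$. This proves the claim.

Given $x\in P$ and signs $s_1,\dots,s_N$, define $f=1$ at the real eigenvalues and
\[
f(z_j)=\overline{f(\bar z_j)}=x(z_j)+\mathrm{i}\,s_j\sqrt{1-x(z_j)^2}.
\]
Every such $f$ satisfies the first two equations in \eqref{eq:three}. Start with $x=x^{(1)}$ and all signs positive. Move $x$ along the polygon $x^{(1)},x^{(2)},\dots,x^{(N)},x^{(1)}$, and reverse $s_j$ on first reaching the $j$th vertex. A reversal does not change $f$, because $x^{(j)}(z_j)=1$. We thus obtain a continuous path from a function $f$ to its conjugate $\bar f$. The third integral in \eqref{eq:three} has opposite values at the two ends of the path, so it vanishes somewhere along it.
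\end{proof}

\section{Convergence in the presence of rounding errors}\label{sec:round}

A perturbation of $B$ generally destroys its singularity and changes its range. The Arnoldi matrix may then have tiny singular values, so a small computed residual need not imply a small true one. We show that this cannot happen before the true residual is already small.

\subsection{The error model}

Let $x_0=0$, $b\neq0$, and $0<\nu<1$. The Arnoldi process runs for
\[
N=\lceil\log\nu/\log\epsilon\rceil
\]
steps, or until a subdiagonal entry vanishes. We say that the computation has \emph{error level} $\nu$ if the following hold at each executed step $k$.
\begin{enumerate}
\item[(E1)] The computed $\beta$ and $H_k$ satisfy
\[
b+\Delta b=\beta v_1,\qquad BV_k+F_k=V_{k+1}H_k,\qquad \|\Delta b\|\le\nu\|b\|,\qquad\|F_k\|\le\nu .
\]
Here $V_k=[v_1,\dots,v_k]$ for one sequence of exactly orthonormal vectors, with $v_{k+1}=0$ if $h_{k+1,k}=0$.
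\item[(E2)] The computed $\hat z_k$ minimizes $\|\beta e_1+\Delta g-(H_k+\Delta H)z\|$ for some $\Delta g$ and $\Delta H$ with $\|\Delta g\|\le\nu\|b\|$ and $\|\Delta H\|\le\nu$.
\item[(E3)] The computed iterate satisfies $\|A\hat x_k-BV_k\hat z_k\|\le\nu\|\hat z_k\|$.
\end{enumerate}
We also set $\hat x_0=0$. Relations of this form result from the backward error analysis of Householder orthogonalization and Givens least squares; see \cite{DGRS} and \cite[Chapters 19 and 20]{Hig}. When $G$ is applied as an explicit matrix, $\nu$ is the unit roundoff times $1+\|A\|\|G\|$ times a polynomial in $n$. We take (E1)--(E3) as hypotheses, so the result also covers other kinds of inexact products.

\subsection{Attainable accuracy}

\begin{theorem}\label{thm:round}
Let $G$ be an $(\epsilon,C)$-AGI, and let $b\neq0$ be arbitrary. Suppose that GMRES has error level $\nu$, where $\nu\le\sigma/20$ and $6N\Lambda\nu\le1$. Then there is a step $k$ with $0\le k\le N$ such that
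\begin{equation}\label{eq:attain}
\|b-A\hat x_k\|\le2\Lambda\eta+26\,\frac{\Lambda\nu}{\sigma}\,\|b\|,
\end{equation}
and $\sigma_{\min}(H_j)\ge\sigma/2$ for $1\le j\le k$.
\end{theorem}

As usual for inexact Krylov methods \cite{SS}, we regard the computation as an exact one for perturbed data. Let $\tilde b=b+\Delta b$ and $\tilde B=B+\Delta$, where $\Delta=F_LV_L^T$ and $L$ is the last executed step. Then $\|\Delta\|\le\nu$, and (E1) is the exact Arnoldi process for $\tilde B$ and $\tilde b$. Let $\tilde\Kry_k$ and $\tilde r_k$ be the corresponding Krylov spaces and exact GMRES residuals, and define
\[
\tilde\eta=d(\tilde b),\qquad \tau=2\Lambda\big(\tilde\eta+5\nu\|\tilde b\|/\sigma\big).
\]
The first lemma is the key step, since its bound does not deteriorate with $k$.

\begin{lemma}\label{lem:cond}
If $\|\tilde r_{k-1}\|>\tau$, then $\|\tilde Bv\|\ge(\sigma/2)\|v\|$ for all $v\in\tilde\Kry_k$.
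\end{lemma}

\begin{proof}
Residual norms do not increase, so by induction we may assume the inequality on $\tilde\Kry_{k-1}$. It is trivial on $\tilde\Kry_0$. For $z\in\tilde\Kry_{k-1}$ we have $Bz\in\Ran(A)$, and hence
\[
d(\tilde Bz)\le\nu\|z\|\le(2\nu/\sigma)\|\tilde Bz\| .
\]
The vector $\tilde b-\tilde r_{k-1}$ lies in $\tilde B\tilde\Kry_{k-1}$ and has norm at most $\|\tilde b\|$. Thus $d(\tilde r_{k-1})\le\tilde\eta+2\nu\|\tilde b\|/\sigma$.

Now let $v\in\tilde\Kry_k$ be a unit vector. Decomposing it as in \eqref{eq:split} and using $\|\tilde r_{k-1}\|\le\|\tilde b\|$, we get
\[
d(v)\le\frac{d(\tilde r_{k-1})}{\|\tilde r_{k-1}\|}+\frac{2\nu}\sigma
\le\frac{\tilde\eta+4\nu\|\tilde b\|/\sigma}{\|\tilde r_{k-1}\|} .
\]
By \eqref{eq:lower} and $\Lambda\ge1$,
\[
\|\tilde Bv\|\ge\sigma\big(1-\Lambda d(v)\big)-\nu
\ge\sigma\Big(1-\Lambda\,\frac{\tilde\eta+5\nu\|\tilde b\|/\sigma}{\|\tilde r_{k-1}\|}\Big)\ge\frac\sigma2 .\qedhere
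\]
\end{proof}

\begin{lemma}\label{lem:reach}
If $6N\Lambda\nu\le1$, then $\|\tilde r_N\|\le\tau$.
\end{lemma}

\begin{proof}
Let $w_k=(I-\tilde B)^k\tilde b$ and $\Sigma=\sum_{k<N}\|w_k\|$. Since $C\le2\Lambda$, \eqref{eq:power} gives $\|(I-B)^i\|\le3\Lambda$ for all $i\geq0$. From the identity
\[
w_k=(I-B)^k\tilde b-\sum_{j<k}(I-B)^{k-1-j}\Delta\,w_j
\]
we obtain, for $k\le N$,
\[
\|w_k\|\le C\epsilon^k\|\tilde b\|+\Lambda\tilde\eta+3\Lambda\nu\Sigma .
\]
Summing over $k<N$ and using $3N\Lambda\nu\le1/2$ gives $\Sigma\le2\|\tilde b\|/\sigma+2N\Lambda\tilde\eta$. Since $C\epsilon^N\le\nu/\sigma$, it follows that
\[
\|\tilde r_N\|\le\|w_N\|\le2\Lambda\tilde\eta+7\Lambda\nu\|\tilde b\|/\sigma\le\tau .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Normalize $\|b\|=1$. Since $\nu\le1/20$, we have $|\beta|=\|\tilde b\|\le1.05$. Also $\tilde\eta\le\eta+\nu$, so
\[
\tau\le2\Lambda\eta+12.5\,\Lambda\nu/\sigma .
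\]
Let $k\le N$ be the first index with $\|\tilde r_k\|\le\tau$. If $L<N$, the Krylov spaces are stationary from step $L$ on, so $k\le L$ in every case. If $k=0$, then $\|b\|\le\tau+\nu$, and \eqref{eq:attain} holds.

Otherwise, Lemma~\ref{lem:cond} gives $\sigma_{\min}(H_j)\ge\sigma/2$ for $j\le k$. Let $z$ minimize $\|\beta e_1-H_kz\|$. The minimum equals $\|\tilde r_k\|$, and $\|z\|\le2.1/\sigma$. The perturbed matrix in (E2) has smallest singular value at least $0.45\sigma$, so $\|\hat z_k\|\le1.1/(0.45\sigma)\le2.5/\sigma$. Comparing $\hat z_k$ with $z$ in the perturbed problem gives
\[
\|\beta e_1-H_k\hat z_k\|\le\tau+2\nu+\nu\|z\|+\nu\|\hat z_k\| .
\]
By (E1) and (E3), the true residual norm exceeds the left side by at most $\nu+2\nu\|\hat z_k\|$. Altogether, $\|b-A\hat x_k\|\le\tau+12.6\,\nu/\sigma$, which implies \eqref{eq:attain}.
\end{proof}

\subsection{Sharpness of the dependence on the condition number}

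For fixed $\epsilon$, the ratio $\Lambda/\sigma$ is of order $C^2$. One factor of $C$ comes from inverting $B$ on its range, and the other from the angle between its range and its null space. The following example shows that both factors can act together.

\begin{proposition}\label{prop:Csq}
For all $\epsilon$, $C$, and $\nu$, there are a consistent $5\times5$ system, an $(\epsilon,C)$-AGI, and a computation with error level $\nu$ in which every iterate satisfies
\[
\|b-A\hat x_k\|\ge\frac{\epsilon^2}{23}\min\{1,C^2\nu\}\,\|b\| .
\]
\end{proposition}

\begin{proof}
Let $\lambda=1-\epsilon/2$, $t=\epsilon C/2$, $A=\diag(1,1,1,1,0)$, $b=(1,0,1,0,0)^T$, and
\[
G=B=\begin{bmatrix}\lambda&0&0&0&0\\-t&\lambda&0&0&0\\0&0&1&0&0\\0&0&0&1&t\\0&0&0&0&0\end{bmatrix}.
\]
Definition~\ref{def:agi} holds with $X=\diag(1,C,1,C,1)$. Run the exact Arnoldi process on $\tilde B=B+\nu e_5e_2^T$, and commit no other errors. This computation has error level $\nu$, and each true residual has the form $r=b-Bv$ with $v$ in a Krylov space of $\tilde B$ and $b$.

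The vector $y=(-\nu C^2,\nu C,\nu C^2,1,t)^T$ satisfies $y^T\tilde B=y^T$ and $y^Tb=0$. Hence $y^Tv=0$, and so $y^Tr=\nu tv_2$, where subscripts now denote components. We also have $r_1=1-\lambda v_1$, $r_2=tv_1-\lambda v_2$, and $r_5=0$. Eliminating $v_1$ and $v_2$ gives
\[
\frac{\nu t^2}{\lambda^2}=\nu\Big(\frac{t^2}{\lambda^2}-C^2\Big)r_1+\nu\Big(C+\frac t\lambda\Big)r_2+\nu C^2r_3+r_4 .
\]
Since $t/\lambda\le C$, the right side is at most $(1+3\nu C^2)\|r\|$. The left side is at least $\epsilon^2C^2\nu/4$. The claim follows because $\|b\|=\sqrt2$ and $16\sqrt2<23$.
\end{proof}

In \cite{JC}, an AGI is called stable if $C$ is small compared with the reciprocal of machine precision. In our error model, for fixed $\epsilon$, a guarantee of a small residual requires the stronger condition $C^2\nu\ll1$.

\section{Conclusions}\label{sec:concl}

We have extended the convergence theorem of Jiao and Chen to inconsistent systems, to restarted GMRES, and to computations with small backward errors, under the same hypothesis on the preconditioner. The residual bound $\Phi(\epsilon^k)$, the breakdown level $\Lambda\eta$, and the restart threshold $K\epsilon^m=1$ are exact worst-case values whenever the stated rank conditions hold. The attainable accuracy $C^2\nu$ is of optimal order for fixed $\epsilon$ within the error model.

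Some gaps remain. For a fixed preconditioner outside the range of Theorem~\ref{thm:attain}(iii), we have determined the asymptotic factor of GMRES($m$) only within a factor of $18$. For $m=1$, we have only the upper bound and the threshold. We do not claim that the limit $\Lambda\eta/(1-q)$ or the numerical constants in Theorem~\ref{thm:round} are optimal. That theorem concerns one iterate of full GMRES and says nothing about later iterates. Finally, all bounds concern residuals, so a minimum-norm solution still requires a projection onto $\Ran(A^T)$.

\appendix

\section{Existence of the inner product}\label{app:metric}

Lemma~\ref{lem:metric} follows from Kre\u{\i}n's extension theorem for symmetric contractions; see \cite{DKW}. We include the short argument.

\begin{proof}[Proof of Lemma~\ref{lem:metric}]
Let $\xi=\sqrt{K^2-1}$, so that $K+\xi=C$ and $K-\xi=1/C$. Condition \eqref{eq:lmi} says that
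\[
\|(\tilde Z-KZ)a\|\le\xi\|Za\|\qquad\text{for all }a .
\]
If $\xi=0$, take $M=I$. Otherwise, $Za\mapsto(\tilde Z-KZ)a/\xi$ is a well-defined contraction on $\Ran(Z)$.

In an orthonormal basis that extends one of $\Ran(Z)$, this contraction is a block column with blocks $J_1$ and $J_2$. The block $J_1$ is symmetric because $Z^T\tilde Z$ is. Since $J_1^2+J_2^TJ_2\preceq I$, we can write $J_2=\Gamma D$ with $D=(I-J_1^2)^{1/2}$ and $\|\Gamma\|\le1$. Define
\[
J=\begin{bmatrix}I&0\\0&\Gamma\end{bmatrix}
\begin{bmatrix}J_1&D\\D&-J_1\end{bmatrix}
\begin{bmatrix}I&0\\0&\Gamma^T\end{bmatrix}.
\]
The middle factor is orthogonal, so $J$ is a symmetric contraction. Its first block column consists of $J_1$ and $J_2$. Hence $M=KI+\xi J$ has the required properties.
\end{proof}

\section{Fixed preconditioners for every restart length $m\ge2$}\label{app:short}

\begin{proof}[Proof of Theorem~\ref{thm:attain}(ii)]
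Suppose first that $K<18$, and take $M=I$. By \eqref{eq:search}, a cycle maps $U^{jm}e$ to $\delta U^{(j+1)m}e$. Thus $\rho=\delta>q/18$.

Now let $K\ge18$. We use \eqref{eq:vectors} with $f(1)=\exp\psi$ for a real $\psi$, with $|f|=1$ at the other eigenvalues, and with $f(-1)=1$ if $-1$ is an eigenvalue. By \eqref{eq:products}, condition \eqref{eq:gram} requires
\begin{equation}\label{eq:balance}
\omega\sinh\psi=-\int\im f\,\im z^m\,d\mu,
\end{equation}
and then
\[
t=\omega\cosh\psi+\int_{z\ne1}c\,\re f\,d\mu .
\]
We let \eqref{eq:balance} define $\psi$.

Start from $f\equiv1$, where $t=\delta$. We deform $f$ on one conjugate pair $\{z,\bar z\}$ at a time, by setting $f(z)=\exp(\mathrm{i}\phi)$ and increasing $\phi$ from $0$, while $f=\pm1$ on all other pairs. During this motion, $|\omega\sinh\psi|\le2\mu_z$. Since $\mu_z\le\omega$ and $\omega+2\mu_z\le1$, we have $\mu_z\le1/3$ and
\begin{equation}\label{eq:cosh}
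0\le\omega(\cosh\psi-1)\le\sqrt{\omega^2+4\mu_z^2}-\omega\le(\sqrt5-1)\mu_z<\tfrac12 .
\end{equation}
The quantity
\[
\Theta=K(t-\delta)-2-2\omega(\cosh\psi-1)
\]
varies continuously and is initially $-2$. We show that it can be made positive.

If $m\ne3$, rotate to $\phi=\pi$ on every pair with $c<0$. At the end, $\psi=0$. For even $m$ we then have $t=\int|c|\,d\mu\ge1/2$. For odd $m\ge5$, the weight of $-1$ is at most $1/(m+1)$ by \eqref{eq:weights}, so $t\ge1/2-2/(m+1)\ge1/6$. In both cases, $\Theta\ge3-q-2>0$.

If $m=3$, the spectrum consists of $\pm1$ and one pair, with
\[
\omega=\frac{1+\epsilon}{4-2\epsilon},\qquad \mu_{-1}=\frac{1-\epsilon}{4+2\epsilon} .
\]
Here $\delta<1/18<\omega$ and $\epsilon<1/2$. The identity $\delta=\omega-\mu_{-1}+2\mu_zc(z)$ gives $|2\mu_zc(z)|\le\omega$. At $\phi=\pi/2$, therefore,
\[
t=\sqrt{\omega^2+4\mu_z^2\big(1-c(z)^2\big)}-\mu_{-1}\ge2\mu_z-\mu_{-1}=1-\omega-2\mu_{-1}.
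\]
The function $\omega+2\mu_{-1}$ is convex in $\epsilon$ and takes the values $3/4$ and $7/10$ at $\epsilon=0$ and $\epsilon=1/2$. So $t\ge1/4$, and \eqref{eq:cosh} gives $\Theta\ge4.5-q-3>0$.

Hence $\Theta=0$ at some point of the deformation. At that point $t>\delta$, and
\[
\operatorname{tr}\big(Z^TZ+\tilde Z^T\tilde Z\big)=2\int\big(|f|+|f|^{-1}\big)\,d\mu
=4+4\omega(\cosh\psi-1)=2K(t-\delta).
\]
The right side is the smallest eigenvalue of $2KZ^T\tilde Z$, so \eqref{eq:lmi} holds. By \eqref{eq:cosh}, we also have $K(t-\delta)\le3$. Lemmas~\ref{lem:metric} and~\ref{lem:orbit} now give
\[
\rho=\frac\delta t\ge\frac{q}{q+3}>\frac q4 .\qedhere
\]
\end{proof}

\end{document}
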